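# Spatial Lag Model with a Continuum of Inverse-Distance Weight Matrices and the Minimax Exponent for the Total Spillover

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a dynamic spatial lag model in which each spatial weight matrix is an unknown mixture, of bounded total variation, of standardized inverse-distance matrices $r^{-\alpha}$ over a continuum of exponents $\alpha\ge\alpha_0$. The $N$ units are regularly spread in $d$ dimensions, the model is stable, the errors are weakly dependent, and a strong instrument is available. The number of periods $T$ is fixed or grows polynomially in $N$. Under these conditions the slope and the weight matrices (in normalized Frobenius norm) can be estimated at the parametric rate up to logarithms. The total spillover, or spatial autoregressive coefficient, is harder. We determine its minimax rate up to a factor $N^{o(1)}$, for every $\alpha_0\ge0$, when each matrix is divided by its largest row sum. Under row standardization the same upper bound holds, and it is sharp for a grid on a torus. In the plane with $\alpha_0=3$, the rate is $(NT)^{-1/3}$ for $T\le N^{1.72}$ and $T^{-1/2}$ for $T\ge N^{\pi-1}$. One estimator attains these rates without knowing $\alpha_0$. We also give a confidence interval valid over all nonnegative mixtures. When only a bounded number of exponents is present, it shrinks as fast, up to logarithms, as if the decay were known to be $r^{-\alpha_0}$.

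Key words: Spatial econometrics; Distance decay; Spatial weight matrix; Minimax rate; Honest confidence interval; Laplace transform.

JEL classification: C14; C31; C33.

## 1 Introduction

Spatial lag models, going back to Cliff and Ord (1973), describe interactions among units through a spatial weight matrix. A common choice makes the weights an inverse power of distance, but economic theory seldom says which power. Whether this choice matters for the reported effects is disputed; see LeSage and Pace (2014) and Halleck Vega and Elhorst (2015).

Lam and Qian (undated) let the data decide. They write the weight matrix at each time lag as a linear combination of finitely many specified matrices. Their motivating example is the choice among $r^{-1}$, $r^{-2}$ and $r^{-3}$, and they observe that infinitely many other choices exist. All three powers are significant in their stock return data. Their theory, however, needs a fixed list of linearly independent matrices whose span contains the truth. This leaves open what can be learned when every exponent is allowed.

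Other work enlarges the model in different ways. Lam and Souza (2020) add a sparse correction, Cen et al. (2024) let the coefficients vary, and Gupta and Robinson (2015) let the list grow slowly. Pinkse et al. (2002) and Sun (2016) approximate the decay function by a series. Gupta et al. (2026) do so in dynamic panels, and obtain limit theory for the slopes and for the decay function on a compact range of distances. But the total spillover adds up the weights over a range that grows with $N$, and many undetectable weights can have a large sum. Leung (2022) and Faridani and Niehaus (2026) meet this difficulty in experiments. They assume only a bound on distant spillovers, and optimize the design for linear estimators. We know of no minimax theory for the total spillover in the linear combination model with infinitely many exponents.

This paper provides one. We assume regularly spread units, a stable model, weakly dependent errors, a strong instrument and at most polynomial growth of $T$. There are three findings.

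1. Allowing a continuum of exponents costs only logarithmic factors for the slope and for the weight matrices in normalized Frobenius norm. No linear independence condition is needed.
2. For the total spillover the cost is a power of $N$ whenever $\alpha_0>d/2$, and we find the exponent exactly. The lower bound covers all estimators. It is proved for standardization by the largest row sum, and for row standardization when all units have the same distance profile.
3. Sign restrictions change what honest inference can achieve. An interval valid over all signed mixtures must pay this cost even when the truth is a single power. An interval valid over all nonnegative mixtures need not.

The passage between estimation rates and a modulus of continuity follows Donoho and Liu (1991), and the limits on adaptive intervals follow the reasoning of Low (1997) and Armstrong and Kolesár (2018). The main work is to compute the modulus. The closest analytic result is that of Brown and Grabovsky (2024), who find an arcsine exponent for extrapolating a completely monotone function beyond an interval, and who also study the local problem at a single exponential. Our target is a weighted sum over a finite and possibly irregular set of distances. Standardization also makes the constraint on the mixture depend on $N$ and on the exponent. We deal with this by superposing arcsine functions, an idea related to the representation of weighted equilibrium measures in Buyarov and Rakhmanov (1999).

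Section 2 defines the model and the procedures. Section 3 gives the assumptions, the identification argument and the theorems. Section 4 discusses computation and the planar case. The remaining proofs are in the Appendix.

## 2 Methodology

### 2.1 The Model

Let $y_t,x_t\in\mathbb R^N$ satisfy

$$y_t=\mu+W_0y_t+W_1y_{t-1}+\cdots+W_py_{t-p}+\beta x_t+\epsilon_t, \tag{2.1}$$

where $p$ is fixed and $\mu$ holds the fixed effects. The covariate may be endogenous, and we observe an instrument $b_t\in\mathbb R^N$ for it. If it is exogenous, take $b_t=x_t$.

Let $r_{ik}$ be the distance between units $i$ and $k$, and put $S_i(\alpha)=\sum_{k\ne i}r_{ik}^{-\alpha}$. The matrix $V_\alpha$ has zero diagonal and off-diagonal entries

$$\frac{r_{ik}^{-\alpha}}{S_i(\alpha)}\ \ \text{(row standardization)}\qquad\text{or}\qquad \frac{r_{ik}^{-\alpha}}{\max_hS_h(\alpha)}\ \ \text{(scalar standardization)}.$$

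The second convention preserves symmetry; see Kelejian and Prucha (2010) for the case for a single normalizing factor. The two coincide when all units have the same list of distances, as for a grid on a torus. We assume

$$W_j=\int_{[0,N]}V_\alpha\,\delta_j(d\alpha)+\sum_{l=0}^M\phi_{jl}A_l,\qquad j=0,\dots,p, \tag{2.2}$$

with unknown signed measures $\delta_j$. The cap $\alpha\le N$ keeps the family compact. The matrix $A_0=I_N$ allows for own lags, with $\phi_{00}=0$. The matrices $A_1,\dots,A_M$ are a fixed number of other specified matrices with zero diagonals, such as contiguity matrices. Lam and Qian's combination of weight matrices corresponds to measures $\delta_j$ on a known finite set.

Write $\theta=(\delta_0,\dots,\delta_p,\phi,\beta)$. The total spillover at lag $j$ is the average row sum

$$\rho_j=\rho_j(\theta)=N^{-1}1_N^TW_j1_N .$$

If $W_0$ is a multiple of a row-standardized matrix, then $\rho_0$ is the usual spatial autoregressive coefficient. If all matrices in (2.2) have unit row sums, a permanent unit increase in $x$ raises every outcome by $\beta/(1-\sum_j\rho_j)$ in the long run.

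### 2.2 Instrumental variable estimation

Put $\ell=\log N$. Cut $[0,N]$ at the points $a_0=0$ and $a_{n+1}=\min\{N,\,a_n+\ell^{-2}\max(1,a_n)\}$. Place $\lceil\ell\rceil+1$ Chebyshev points in each piece, and call the resulting set $\mathcal G$. It has $O(\ell^4)$ elements. Let

$$\mathcal U=\{A_0,\dots,A_M\}\cup\{V_\alpha:\alpha\in\mathcal G\}.$$

As in Kelejian and Prucha (1998), the instruments are repeated spatial lags of $b_t$. Fix an integer $K$ and set $q=p(K+1)$. Let $\mathcal D$ be the real span of the matrix polynomials $z^hU_1\cdots U_{K+1}$, with $0\le h\le q$ and $U_1,\dots,U_{K+1}\in\mathcal U$. For any matrix polynomial $D$, let $\|D\|_{\mathcal D}^2$ be the sum of the squared Frobenius norms of its coefficients. Choose an orthonormal basis $D_1,\dots,D_J$ of $\mathcal D$. Then $J=O(\ell^{4K+4})$.

The data are observed for $t=-q,\dots,T$, where $T\ge1$. Let $L$ be the lag operator, $\nabla=1-L$ and $W(z)=\sum_jW_jz^j$. Define $m(\theta)\in\mathbb R^J$ by

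$$m_h(\theta)=T^{-1/2}\sum_{t=1}^T\{D_h(L)\nabla b_t\}^T\,\nabla\{y_t-W(L)y_t-\beta x_t\}. \tag{2.3}$$

Write $|\delta|$ for the total variation of a measure. For a known constant $C_0$, let $\mathcal K$ be the set of $\theta$ with $\sum_j(|\delta_j|+\sum_l|\phi_{jl}|)\le C_0$ and $|\beta|\le C_0$. In the manner of Anderson and Rubin (1949), define

$$\mathcal C=\{\theta\in\mathcal K:\|m(\theta)\|\le\ell\sqrt J\}. \tag{2.4}$$

This set is convex, because $m$ is affine.

### 2.3 Selection of the range of exponents

Let $\mathcal C(\alpha_0)$ consist of the $\theta\in\mathcal C$ whose measures $\delta_j$ are all supported in $[\alpha_0,N]$. Let $\mathcal C_+(\alpha_0)$ be the subset on which they are also nonnegative. Our confidence intervals are

$$I_j(\alpha_0)=\{\rho_j(\theta):\theta\in\mathcal C(\alpha_0)\},\qquad I_j^+(\alpha_0)=\{\rho_j(\theta):\theta\in\mathcal C_+(\alpha_0)\}.$$

For a point estimator we take the fastest decay compatible with the data. Let $\widehat\alpha$ be the largest $\alpha\in[0,N]$ for which $\mathcal C(\alpha)$ is nonempty. It exists by weak compactness if $\mathcal C\ne\emptyset$. Let $\widehat\theta$ be a measurable choice from $\mathcal C(\widehat\alpha)$, and set $\widehat\theta=0$ if $\mathcal C=\emptyset$.

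## 3 Theoretical Properties

Throughout, $N\to\infty$ and

$$\log T/\log N\to\tau\in[0,\infty).$$

This includes fixed $T$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\oint$ for the average over the unit circle. Constants $c,C>0$ depend only on quantities held fixed as $N$ grows. A quantity is *negligible* if it is uniformly $O(N^{-A})$ for every $A$, and $\eta_N$ denotes any such bound.

### 3.1 Main assumptions

Fix $0<c_0\le1$, $C_0\ge3$ and $0<\varrho<1$.

**M1.** (Locations) The distances are symmetric, and $2\le r_{ik}\le C_0N^{1/d}$ for $i\ne k$. For every $i$ and $r>0$, $\#\{k\ne i:r_{ik}\le r\}\le C_0r^d$. Moreover,

$$\#\{k:r<r_{ik}\le r+w\}\ge c_0r^{d-1}w\qquad\text{whenever } C_0\le w\le r\le c_0N^{1/d}.$$

**M2.** (Stability) We have $\theta\in\mathcal K$, $|\beta|\ge c_0$ and $\|A_l\|\le C_0$. Also $\|W(z)^k\|\le C_0\varrho^k$ for $|z|\le1$ and $k\ge1$. The process $y_t$ is the stationary solution of (2.1).

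**M3.** (Weak dependence) The stacked vector $(x_t,b_t,\epsilon_t)$ equals $\Phi(L)e_t$. The entries of $\{e_t\}$ are independent, with mean 0, variance 1 and fourth moment at most $C_0$. The filter satisfies $\|\Phi(z)\|\le C_0$ for $|z|=1$.

**M4.** (Instrument) The row blocks $\Phi_x,\Phi_b,\Phi_\epsilon$ of $\Phi$ satisfy, on the unit circle,

$$\Phi_\epsilon\Phi_b^*=0,\qquad \Phi_x\Phi_b^*+\Phi_b\Phi_x^*\succeq2c_0I_N .$$

The integer $K$ satisfies $C_0^3\varrho^{K+1}\le c_0/2$.

M1 holds for a grid in a cube or on a torus. It also holds for any separated set of points in a cube that leaves only holes of bounded radius. The constant 2 fixes the unit of length, on which $V_\alpha$ does not depend. Under scalar standardization $\|V_\alpha\|\le1$, so the bound on powers in M2 holds if $\phi=0$ and $\sum_j|\delta_j|\le\varrho$. M3 permits unknown heteroskedasticity and correlation across units and periods, but excludes strong common factors.

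Let $\Theta(\alpha_0)$ be the set of parameters satisfying M2 whose measures are supported in $[\alpha_0,N]$. Let $\Theta_+(\alpha_0)$ be its subset with all $\delta_j\ge0$. The value $\alpha_0\ge0$ is fixed.

### 3.2 Identification of the model

The measures $\delta_j$ need not be identified, but the matrices $W_j$ are. Let $\theta$ be the truth. We show that every $\theta'\in\mathcal K$ satisfies

$$\sqrt N|\beta'-\beta|+\max_j\|W_j'-W_j\|_F\le CT^{-1/2}\|\mathbb E\,m(\theta')\|+\eta_N. \tag{3.1}$$

Define

$$\Psi=(I_N-W)^{-1},\qquad \Lambda=\beta(W-W')+(\beta-\beta')(I_N-W),\qquad G=\Lambda\Psi,$$

all functions of $z$. The differenced residual at $\theta'$ is $G(L)\nabla x_t$ plus a filter of $\epsilon_t$. By M4, for $D=\sum_hc_hD_h$,

$$\sum_hc_h\,\mathbb E\,m_h(\theta')=\sqrt T\oint|1-z|^2\operatorname{tr}(G\Phi_x\Phi_b^*D^*).$$

Consider $D^\circ=\Lambda\sum_{k=0}^KW^k=G(I_N-W^{K+1})$. On the unit circle, M2–M4 give

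$$\operatorname{Re}\operatorname{tr}(G\Phi_x\Phi_b^*D^{\circ*})\ge(c_0-C_0^3\varrho^{K+1})\|G\|_F^2\ge c\|\Lambda\|_F^2 .$$

Since $\Lambda$ has degree at most $p$, equivalence of norms applied to each entry gives $\oint|1-z|^2\|\Lambda\|_F^2\ge c\|\Lambda\|_{\mathcal D}^2$.

Now replace each $V_\alpha$ in $D^\circ$ by its interpolant from Lemma 1 in the Appendix. This gives $D\in\mathcal D$ at negligible distance from $D^\circ$. By the Cauchy–Schwarz inequality,

$$(C\|\Lambda\|_{\mathcal D}+\eta_N)\,\|\mathbb E\,m(\theta')\|\ge\sqrt T\,(c\|\Lambda\|_{\mathcal D}^2-\eta_N\|\Lambda\|_{\mathcal D}).$$

So $\|\Lambda\|_{\mathcal D}$ is bounded by the right side of (3.1). Every diagonal entry of $\Lambda(0)$ equals $\beta-\beta'$, which gives $\sqrt N|\beta-\beta'|\le\|\Lambda\|_{\mathcal D}$. The definition of $\Lambda$ and $|\beta|\ge c_0$ then give $\|W-W'\|_{\mathcal D}\le C\|\Lambda\|_{\mathcal D}$. This proves (3.1).

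### 3.3 Main results

**Theorem 1.** *Let M1–M4 hold, with either standardization. For large $N$, with probability at least $1-C/\ell$, the true $\theta$ belongs to $\mathcal C$ and every $\theta'\in\mathcal C$ satisfies*

$$|\beta'-\beta|+\max_jN^{-1/2}\|W_j'-W_j\|_F\le\ell^C(NT)^{-1/2}.$$

Up to logarithms, this is the rate for a single known weight matrix. For $\rho_j$, the Cauchy–Schwarz inequality turns it into $\ell^CT^{-1/2}$ only. To describe the best rate for $\rho_j$, put

$$\kappa=\frac{\alpha_0}d-\frac12 .$$

If $\kappa\le0$, set $\gamma=\tau/2$. If $\kappa>0$, let $v(t)=\max\{\kappa,(\tfrac14-t^2)_+^{1/2}\}$ and define

$$\Gamma(s)=\frac2\pi\int_0^{(1+\tau)/2}\arcsin\frac s{v(t)}\,dt,\qquad \gamma=\frac\tau2+\max_{0\le s\le\min(\kappa,1/2)}\{s-\Gamma(s)\}. \tag{3.2}$$

We call the matrices $A_l$ *short-range* if their $(i,k)$ entries vanish whenever $r_{ik}>C_0$.

**Theorem 2.** *Let M1–M4 hold, with either standardization and short-range $A_l$. Fix $\zeta>0$ and let $\theta\in\Theta(\alpha_0)$. For large $N$, on the event of Theorem 1, every $\theta'\in\mathcal C(\alpha_0)$ satisfies*

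$$|\rho_j(\theta')-\rho_j(\theta)|\le\frac1N\sum_{i,k}|(W_j'-W_j)_{ik}|\le N^{-\gamma+\zeta}.$$

*In particular, $I_j(\alpha_0)$ contains $\rho_j$ and has length at most $2N^{-\gamma+\zeta}$. The estimator $\rho_j(\widehat\theta)$, which does not use $\alpha_0$, has error at most $N^{-\gamma+\zeta}$.*

For the converse we use the *Gaussian design*. In it $\mu=0$, $\beta=1$, $b_t=x_t$, and all entries of $x_t$ and $\epsilon_t$ are independent standard normal. It satisfies the conditions on $\Phi$ in M3 and M4, and the statistician may know all of these facts.

**Theorem 3.** *Let M1 hold. Use scalar standardization, or row standardization with the same list of distances for every unit. Consider the Gaussian design, and fix $j$ and $\zeta>0$.*

*(i) Every estimator $\widetilde\rho$ satisfies*

$$\sup_{\theta\in\Theta_+(\alpha_0)}P_\theta\big(|\widetilde\rho-\rho_j|\ge N^{-\gamma-\zeta}\big)\ge\tfrac12-o(1).$$

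*(ii) Suppose an interval covers $\rho_j$ with probability at least $1-a$ throughout $\Theta(\alpha_0)$. At every $\theta\in\Theta(\alpha_0)$ with $\phi=0$ and $\sum_h|\delta_h|\le\varrho/2$, its length is at least $N^{-\gamma-\zeta}$ with probability at least $1-2a-o(1)$.*

In these settings the minimax error is therefore $N^{-\gamma+o(1)}$. When $\alpha_0\ge d$ we have $v\equiv\kappa$. With $\chi=(1+\tau)/(\pi\kappa)$, formula (3.2) then reads

$$\gamma=\begin{cases}\dfrac{1+\tau}\pi\arccos\dfrac d{2\alpha_0-d},&1+\tau\le\pi\sqrt{\kappa^2-1/4},\\[2mm] \dfrac\tau2+\kappa\left(\sqrt{1-\chi^2}-\chi\arccos\chi\right),&\pi\sqrt{\kappa^2-1/4}\le1+\tau\le\pi\kappa,\\[2mm] \dfrac\tau2,&1+\tau\ge\pi\kappa.\end{cases} \tag{3.3}$$

For any $\kappa>0$, the cross-section improves on $T^{-1/2}$ by a power of $N$ exactly when $\tau<\tau_c$, where

$$\tau_c=\begin{cases}\sqrt{1-4\kappa^2}+2\kappa\arcsin(2\kappa)-1,&\kappa\le1/2,\\ \pi\kappa-1,&\kappa\ge1/2.\end{cases} \tag{3.4}$$

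As a benchmark, suppose $W_j$ were known to be a multiple of $V_{\alpha_0}$. Summing over shells with M1 gives $\|V_{\alpha_0}\|_F=N^{\min(\kappa_+,1/2)}$ up to logarithms. By Lemma 6, the error could then be no smaller, up to logarithms, than

$$R_{\rm or}=T^{-1/2}N^{-\min(\kappa_+,1/2)}.$$

For every $\kappa>0$, (3.2) gives $\gamma<\tau/2+\min(\kappa,1/2)$. The next theorem shows that nonnegativity removes this loss at finite mixtures.

**Theorem 4.** *(Oracle property under sign restrictions) Let M1–M4 hold, with either standardization and short-range $A_l$, and let $\theta\in\Theta_+(\alpha_0)$. On the event of Theorem 1, $I_j^+(\alpha_0)$ contains $\rho_j$. If $\delta_j$ is supported on at most $M_0$ points, with $M_0$ fixed, then on that event, for large $N$, the interval has length at most $\ell^CR_{\rm or}$.*

The interval uses neither $M_0$ nor the locations of the atoms. The atoms may be arbitrarily small or arbitrarily close together.

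## 4 Practical Implementation

Each endpoint of $I_j(\alpha_0)$ or $I_j^+(\alpha_0)$ optimizes a linear function over a convex set of measures with one quadratic constraint. The value $\widehat\alpha$ can be located by bisection. The instrument set and the critical value in (2.4) are conservative and were chosen for their rates. We have not studied their finite-sample performance.

Table 1 evaluates (3.2)–(3.4) in the plane.

| $\alpha_0$ | $\tau_c$ | $\gamma$ for fixed $T$ | $\gamma$ for $T\asymp N$ | Exponent of $R_{\rm or}$ (fixed $T$; $T\asymp N$) |
|---|---|---|---|---|
| 1 | – | 0 | 1/2 | 0; 1/2 |
| 2 | $\pi/2-1$ | 0.105 | 1/2 | 1/2; 1 |
| 3 | $\pi-1$ | 1/3 | 2/3 | 1/2; 1 |
| 4 | $3\pi/2-1$ | 0.392 | 0.784 | 1/2; 1 |

*Table 1: The error for the total spillover is $N^{-\gamma+o(1)}$ when $d=2$.*

For $\alpha_0=3$, one could instead sum the estimated weights up to a radius $r$ and bound the remaining tail. Up to logarithms, that bounds the error by $r(NT)^{-1/2}+r^{-1}$, which is at best of order $(NT)^{-1/4}$. The mixture structure improves this to $(NT)^{-1/3}$ for $T\le N^{1.72}$.

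For row standardization with unequal distance profiles we prove only the upper bounds. Differences among the normalizers $S_i(\alpha)$ may carry further information in that case.

## References

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics*, 20:46–63.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, 86:655–683.

Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Buyarov, V. S. and Rakhmanov, E. A. (1999). Families of equilibrium measures in an external field on the real axis. *Sbornik: Mathematics*, 190:791–802.

Cen, Z., Chen, Y., and Lam, C. (2024). Inference on dynamic spatial autoregressive models with change point detection. arXiv:2411.18773.

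Cliff, A. and Ord, J. (1973). *Spatial Autocorrelation*. Pion.

de Castro, Y. and Gamboa, F. (2012). Exact reconstruction using Beurling minimal extrapolation. *Journal of Mathematical Analysis and Applications*, 395:336–354.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics*, 19:633–667.

Faridani, S. and Niehaus, P. (2026). Linear estimation of global average treatment effects. arXiv:2209.14181.

Gupta, A., Qu, X., and Zhang, J. (2026). Semi-nonparametric estimation of spatial dynamic panel data models with nonparametric spatial weights. arXiv:2606.24266.

Gupta, A. and Robinson, P. M. (2015). Inference on higher-order spatial autoregressive models with increasingly many parameters. *Journal of Econometrics*, 186:19–31.

Halleck Vega, S. and Elhorst, J. P. (2015). The SLX model. *Journal of Regional Science*, 55:339–363.

Kelejian, H. H. and Prucha, I. R. (1998). A generalized spatial two-stage least squares procedure for estimating a spatial autoregressive model with autoregressive disturbances. *Journal of Real Estate Finance and Economics*, 17:99–121.

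Kelejian, H. H. and Prucha, I. R. (2010). Specification and estimation of spatial autoregressive models with autoregressive and heteroskedastic disturbances. *Journal of Econometrics*, 157:53–67.

Lam, C. and Qian, C. (undated). Spatial lag model with time-lagged effects and spatial weight matrix estimation. Manuscript, London School of Economics.

Lam, C. and Souza, P. C. L. (2020). Estimation and selection of spatial weight matrix in a spatial lag model. *Journal of Business & Economic Statistics*, 38:693–710.

LeSage, J. P. and Pace, R. K. (2014). The biggest myth in spatial econometrics. *Econometrics*, 2:217–249.

Leung, M. P. (2022). Rate-optimal cluster-randomized designs for spatial interference. *Annals of Statistics*, 50:3064–3087.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics*, 25:2547–2554.

Pinkse, J., Slade, M. E., and Brett, C. (2002). Spatial price competition: a semiparametric approach. *Econometrica*, 70:1111–1153.

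Sun, Y. (2016). Functional-coefficient spatial autoregressive models with nonparametric spatial weights. *Journal of Econometrics*, 195:134–153.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48:1981–2007.

## 5 Appendix

### 5.1 Technical lemmas

M1 is assumed throughout, and $N$ is large. We use the following classical facts.

Suppose a function is analytic and bounded by $M'$ inside the Bernstein ellipse of parameter $R>1$ around an interval. Then its Chebyshev interpolant of degree $n$ has error at most $4M'R^{-n}/(R-1)$. The Lebesgue constant of this interpolation is at most $1+(2/\pi)\log(n+1)$. See Trefethen (2013, Theorems 8.2 and 15.2).

A polynomial $P$ of degree $n$ on an interval $I$ of length one satisfies

$$\sup_I|P'|\le2n^2\sup_I|P|,\qquad \sup_I|P|\le(n+1)\|P\|_{L^2(I)}. \tag{5.1}$$

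The first bound is Markov's inequality. The second follows by expanding in Legendre polynomials.

**Lemma 1.** *Under either standardization, $\sup_\alpha\|V_\alpha\|\le C$. For $\alpha\in[0,N]$, the matrix $V_\alpha$ differs negligibly from $\sum_{g\in\mathcal G}c_g(\alpha)V_g$, for measurable coefficients with $\sum_g|c_g(\alpha)|\le C\ell$.*

*Proof.* Row sums are at most one, so for the first claim it suffices to bound column sums. Symmetry does this under scalar standardization. For row standardization, note that every unit has a neighbour within distance $2C_0$. If $\alpha\ge d+1$, the entries are therefore at most $(r_{ik}/2C_0)^{-d-1}$, and these have bounded sums. If $\alpha\le d+1$, summing over dyadic shells gives $S_i(\alpha)\asymp\sum_{1\le2^n\le N^{1/d}}2^{n(d-\alpha)}$, uniformly in $i$ and $\alpha$. The $k$th column sum is then at most $S_k(\alpha)/\min_iS_i(\alpha)\le C$.

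For the second claim, take row standardization first and fix $i$. Let $w_k=\log(r_{ik}/\min_{k'\ne i}r_{ik'})\in[0,C\ell]$ and $S(z)=\sum_ke^{-zw_k}$, so that $S\ge1$ on the real line. For $a\ge0$ put $h=(c/\ell)\max(1,a)$, with $c$ small. Then

$$S(a-h)\le\tfrac32S(a). \tag{5.2}$$

For $a\le1$ this follows from $w_k\le C\ell$. For $a\ge1$, Hölder's inequality gives $S(a-h)\le N^{c/\ell}S(a)^{1-c/\ell}\le e^cS(a)$.

On the disc $|z-a|\le h$ we thus have $|S(z)-S(a)|\le S(a-h)-S(a)\le S(a)/2$. The entries $e^{-zw_k}/S(z)$ are analytic and bounded by 3 there. If $a$ is the left endpoint of a piece, the disc contains a Bernstein ellipse of parameter $c'\ell$ around the piece. The interpolation error is $O((c'\ell)^{-\ell})$, which is negligible. The Lebesgue constant bounds the coefficients.

For scalar standardization, divide distances by their overall minimum and let $S$ be the largest row sum. Then (5.2) still holds. Interpolate the entire functions $e^{-zw_k}/S(a)$ and rescale. By (5.2), $S$ varies by a factor of at most $3/2$ on a piece, so the coefficients change by at most this factor. □

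For $\kappa>0$, extend $\Gamma$ to the complex plane, cut along the real $z$ with $|z|\ge\kappa$, using the principal arcsine. Its real part is continuous across the cuts.

**Lemma 2.** *Let $\kappa>0$.*

*(a) On $\operatorname{Re}z\ge0$ we have $0\le\operatorname{Re}\Gamma(z)\le(1+\tau)/2$, with $\operatorname{Re}\Gamma=0$ on the imaginary axis. For $s\ge0$, $\operatorname{Re}\Gamma(s+iy)$ is nonincreasing in $|y|$.*

*(b) For $\lambda\ge\kappa$, $\operatorname{Re}\Gamma(\lambda)=(1+\tau)/2-(\tfrac12-\lambda)_+$.*

*(c) $\Gamma''>0$ on $(0,\kappa)$, and $\Gamma'(0)<1$ if and only if $\tau<\tau_c$. Also $\tau_c>0$. If $\tau\ge\tau_c$ then $\gamma=\tau/2$. If $\tau<\tau_c$ then $\gamma>\tau/2$, the maximizer $s_*$ in (3.2) lies in $(0,\kappa)$, and $\Gamma'(s_*)\le1$, with equality if $s_*<1/2$.*

*Proof.* Part (a) follows from

$$\operatorname{Re}\arcsin w=\arcsin\frac{2\operatorname{Re}w}{|w+1|+|w-1|}. \tag{5.3}$$

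Part (b) is immediate for $\lambda\ge1/2$. Let $\kappa\le\lambda<1/2$. The range $t\ge1/2$ contributes $\tau/2$, and the rest equals

$$\frac2\pi\int_0^{1/2}\arcsin\min\Big\{1,\frac\lambda{\sqrt{1/4-t^2}}\Big\}\,dt.$$

As a function of $\lambda\in[0,1/2)$, this vanishes at zero and has derivative

$$\frac2\pi\int_0^{\sqrt{1/4-\lambda^2}}(\tfrac14-\lambda^2-t^2)^{-1/2}dt=1.$$

It therefore equals $\lambda$.

For (c), $\Gamma'(s)=(2/\pi)\int_0^{(1+\tau)/2}(v(t)^2-s^2)^{-1/2}dt$ has positive derivative on $(0,\kappa)$. It tends to infinity as $s\uparrow\kappa$, since $v=\kappa$ on an interval. The value $\Gamma'(0)$ increases strictly with $\tau$. At $\tau=0$ it is less than $(2/\pi)\int_0^{1/2}(\frac14-t^2)^{-1/2}dt=1$. Solving $\Gamma'(0)=1$ gives (3.4). The remaining claims follow from the concavity of $s-\Gamma(s)$. □

In the next two lemmas, $\kappa>0$ and

$$\Delta=\int_{[\alpha_0,N]}V_\alpha\,\delta(d\alpha)+\sum_l\phi_lA_l,\qquad|\delta|\le2C_0,$$

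with short-range $A_l$. Fix a row $i$. Let $\sigma_i$ be its Euclidean norm, and let $S(\alpha)$ be the normalizer of that row of $V_\alpha$. Put

$$r_0=\ell^5,\qquad u_k=d\log(r_{ik}/r_0),\qquad\lambda=\alpha/d-1/2 .$$

Let $\nu(d\lambda)$ be the image of $r_0^{-d\lambda}S(\alpha)^{-1}\delta(d\alpha)$. It has compact support in $[\kappa,\infty)$, and

$$\Delta_{ik}=r_{ik}^{-d/2}H(u_k)\quad\text{when }u_k>0,\qquad\text{where }H(u)=\int e^{-\lambda u}\nu(d\lambda). \tag{5.4}$$

Finally, let $U=\lfloor d\log(c_0N^{1/d}/r_0)\rfloor=\ell-O(\log\ell)$.

**Lemma 3.** *We have*

$$\int e^\lambda N^{(1/2-\lambda)_+}\,|\nu|(d\lambda)\le C, \tag{5.5}$$

$$\sup_I|H|\le C\ell^2\|H\|_{L^2(I)}+\eta_N\quad\text{for every unit interval }I\subset[0,\infty), \tag{5.6}$$

$$\sup_{[0,U]}|H|\le C\ell^2\sigma_i+\eta_N. \tag{5.7}$$

*Proof.* One unit lies within $2C_0$ of $i$, and all lie within $C_0N^{1/d}$. Hence $S(\alpha)\ge\frac12(2C_0)^{-\alpha}N^{(1/2-\lambda)_+}$. Since $(2C_0/r_0)^d\le e^{-1}$, this gives (5.5).

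It follows that $|H|\le C$ on $\operatorname{Re}u\ge-1$. On each unit interval $I\subset[0,\infty)$, $H$ is therefore within $C2^{-n}$ of a polynomial $P$ of degree $n=\lceil\ell^2\rceil$. This error is negligible, so (5.1) gives (5.6).

If $I\subset[0,U]$, split it into $4n^2$ equal cells. A cell corresponds to distances in $(r,r+w]$ with $C_0\le r/(4dn^2)\le w\le r$. By M1 it contains at least $cr^d/n^2$ units. By (5.4), one of them has $|H(u_k)|\le Cn\sigma_i$. Every point of $I$ is within $1/(4n^2)$ of such a $u_k$. Markov's inequality now gives

$$\sup_I|P|\le Cn\sigma_i+\eta_N+\tfrac12\sup_I|P|,$$

which proves (5.7). □

The next lemma is the key inequality. It bounds the absolute sum of a row by its Euclidean norm.

**Lemma 4.** *Let $\varepsilon=N^{-(1+\tau)/2}$. For every $\zeta>0$ and large $N$,*

$$\sum_k|\Delta_{ik}|\le N^{-\gamma+\zeta}(1+\sigma_i/\varepsilon).$$

*Proof.* If $\gamma=\tau/2$, this is the Cauchy–Schwarz inequality. Otherwise let $s=s_*$, so that $s-\Gamma(s)=\gamma-\tau/2>0$. We may assume $\zeta<s-\Gamma(s)$. Write $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$.

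*Step 1: a multiplier.* Fix an integer $n\ge(1+\tau)/\zeta$. Divide $[0,(1+\tau)/2]$ into $n$ equal intervals, and let $v_h$ be the value of $v$ at the right end of the $h$th. Put

$$\Gamma_n(z)=\frac{1+\tau}{\pi n}\sum_{h=1}^n\arcsin\frac z{v_h}.$$

Since $v$ is nonincreasing, $\operatorname{Re}\Gamma_n\ge\operatorname{Re}\Gamma$ on the positive axis, and $\Gamma_n(s)\le\Gamma(s)+\zeta/2$. With $\omega=(1+\tau)\ell/(\pi n)$, define

$$B(z)=\prod_{h=1}^n\left\{e^{-\omega\arcsin(z/v_h)}+e^{-\omega(\pi-\arcsin(z/v_h))}\right\}.$$

Crossing $[v_h,\infty)$ interchanges the two terms of the $h$th factor. So $B$ is analytic on $\operatorname{Re}z>-\kappa$.

On $\operatorname{Re}z\ge0$ the first term of each factor has the larger modulus. Hence $|B|\le2^nN^{-\operatorname{Re}\Gamma_n}\le2^n$ there. Lemma 2(b) and (5.5) give

$$\int|B(\lambda)|\,|\nu|(d\lambda)\le C\varepsilon. \tag{5.8}$$

On $\operatorname{Re}z=s$, (5.3) gives $\operatorname{Re}\arcsin(z/v_h)\le\arcsin(s/v_h)\le\arcsin(s/\kappa)<\pi/2$. For large $N$ the second term is then at most half the first in modulus. Therefore

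$$|B(z)|\ge2^{-n}N^{-\Gamma(s)-\zeta/2}\qquad\text{on }\operatorname{Re}z=s. \tag{5.9}$$

*Step 2: a weighted bound.* For $\operatorname{Re}z<\kappa$, let

$$F(z)=\int_0^\infty e^{zu}H(u)\,du=\int\frac{\nu(d\lambda)}{\lambda-z},\qquad F_B(z)=\int\frac{B(\lambda)\,\nu(d\lambda)}{\lambda-z}.$$

The function

$$B(z)F(z)-F_B(z)=\int\frac{B(z)-B(\lambda)}{\lambda-z}\,\nu(d\lambda)$$

extends analytically to the closed right half-plane and is $O(1/|z|)$ at infinity there. It belongs to the Hardy space $H^2$. Its $L^2$ norm on $\operatorname{Re}z=s$ is thus at most its $L^2$ norm on $\operatorname{Re}z=0$.

By (5.8) and Minkowski's inequality, $F_B$ has $L^2$ norm at most $C\varepsilon$ on both lines. The bound $|B|\le2^n$, (5.9) and Plancherel's theorem now yield

$$\|e^{su}H\|_2\le CN^{\Gamma(s)+\zeta/2}(\|H\|_2+\varepsilon). \tag{5.10}$$

*Step 3: distances beyond the sampled range.* By (5.10),

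$$\|H\|_{L^2(U,\infty)}\le e^{-sU}\|e^{su}H\|_2\le N^{-s+\Gamma(s)+\zeta/2+o(1)}(\|H\|_2+\varepsilon)\le\tfrac12(\|H\|_2+\varepsilon).$$

Since $\|H\|_2$ is finite, (5.7) gives

$$\|H\|_2\le2\|H\|_{L^2(0,U)}+\varepsilon\le\ell^C(\sigma_i+\varepsilon).$$

*Step 4: summation.* The diagonal entry and the units with $u_k\le0$ number at most $\ell^C$. They contribute at most $\ell^C\sigma_i$. For each integer $h\in[0,\ell]$, at most $Cr_0^de^h$ units have $u_k\in(h,h+1]$, and this covers all other units. By (5.4) and (5.6), they contribute at most $\ell^Ce^{(1/2-s)h}\|e^{su}H\|_2+\eta_N$.

As $s\le1/2$, Steps 2 and 3 give

$$\sum_k|\Delta_{ik}|\le\ell^CN^{1/2-s+\Gamma(s)+\zeta/2}(\sigma_i+\varepsilon)=\ell^CN^{-\gamma+\zeta/2}(1+\sigma_i/\varepsilon).\qquad\square$$

We next construct a mixture that attains this exponent.

**Lemma 5.** *Use scalar standardization, and let $\alpha_0\ge0$ and $\zeta>0$. For large $N$ there is a signed measure $\delta$ on $[\alpha_0,N]$ such that $\Delta=\int V_\alpha\,\delta(d\alpha)$ satisfies*

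$$|\delta|\le C\ell,\qquad\|\Delta\|_F^2\le C\ell N^{-\tau},\qquad N^{-1}1_N^T\Delta1_N\ge N^{-\gamma-\zeta}.$$

*Proof.* Suppose first that $\kappa>0$ and $\tau<\tau_c$.

*Step 1: construction.* With $\varepsilon=N^{-(1+\tau)/2}$, now let

$$F(z)=\frac{\varepsilon N^{\Gamma(z)}}{(1+z)^2},\qquad H(u)=\frac1{2\pi i}\int_{\operatorname{Re}z=s}F(z)e^{-zu}\,dz\quad(u>0).$$

By Lemma 2(a), $|F(z)|\le|1+z|^{-2}$ on the cut right half-plane. So $H$ does not depend on $s\in[0,\kappa)$. The same lemma gives

$$|H(u)|\le C\varepsilon N^{\Gamma(s)}e^{-su}\qquad\text{for every }s\in[0,\kappa). \tag{5.11}$$

Folding the contour onto the cut shows that $H(u)=\int_\kappa^\infty e^{-\lambda u}f(\lambda)\,d\lambda$, where $f(\lambda)=\pi^{-1}\operatorname{Im}F(\lambda+i0)$. By Lemma 2(b),

$$|f(\lambda)|\le N^{-(1/2-\lambda)_+}(1+\lambda)^{-2}.$$

Let $\alpha=d(\lambda+1/2)$ and $S(\alpha)=\max_iS_i(\alpha)$. Let $\delta$ be the image of $S(\alpha)f(\lambda)\,d\lambda$, restricted to $\alpha\le N$. M1 gives $\sum_kr_{ik}^{-d}\le C\ell$, and hence $S(\alpha)\le C\ell N^{(1/2-\lambda)_+}$. Thus $|\delta|\le C\ell$.

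With $u_{ik}=d\log r_{ik}$, the off-diagonal entries are

$$\Delta_{ik}=e^{-u_{ik}/2}H(u_{ik})+O(2^{-N}).$$

Taking $s=0$ in (5.11) gives $\|\Delta\|_F^2\le CN\ell\varepsilon^2=C\ell N^{-\tau}$.

*Step 2: positivity at long distances.* Let $u=\ell\Gamma'(s)$, with $s$ in a compact subset of $(0,\kappa)$. Then

$$H(u)=\frac{\varepsilon N^{\Gamma(s)}e^{-su}}{2\pi}\int_{\mathbb R}\frac{\exp[\ell\{\Gamma(s+iy)-\Gamma(s)-iy\Gamma'(s)\}]}{(1+s+iy)^2}\,dy.$$

The expression in braces is $-\Gamma''(s)y^2/2+O(|y|^3)$ near zero, and its real part is nonincreasing in $|y|$. The range $|y|>\ell^{-2/5}$ therefore contributes $O(\exp(-c\ell^{1/5}))$ to the integral. The remaining range contributes $(1+o(1))(1+s)^{-2}\{2\pi/(\ell\Gamma''(s))\}^{1/2}$. Uniformly in $s$,

$$H(u)\ge c\,\ell^{-1/2}\varepsilon N^{\Gamma(s)}e^{-su}>0. \tag{5.12}$$

*Step 3: the row sums.* Define

$$\psi(s)=\Gamma(s)+(\tfrac12-s)\Gamma'(s)-\tfrac{1+\tau}2 .$$

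Then $\psi'(s)=(\frac12-s)\Gamma''(s)$, and $\psi(s_*)=-\gamma$ by Lemma 2(c). Fix $0<s_1<s_*<s_2<\kappa$, and divide the units of a row into three groups.

- Units with $\ell\Gamma'(s_1)\le u_{ik}\le\ell\Gamma'(s_2)$ have $H(u_{ik})>0$. Apply M1 with $w=r=c_0N^{\Gamma'(s_*)/d}$. It shows that at least $cN^{\Gamma'(s_*)}$ of them have $u_{ik}=\ell\Gamma'(s_*)+O(1)$. By (5.12), this group contributes at least $N^{\psi(s_*)-o(1)}$.
- Units with $u_{ik}<\ell\Gamma'(s_1)$ contribute $O(N^{\psi(s_1)})$. This follows from (5.11) at $s_1$ and a geometric sum over shells. Here $\psi(s_1)<\psi(s_*)$.
- Units with $u_{ik}>\ell\Gamma'(s_2)$ do not exist if $s_*<1/2$, because then $\Gamma'(s_2)>1$. If $s_*=1/2$, they contribute $O(N^{\psi(s_2)})$ by (5.11) at $s_2$, and $\psi(s_2)<\psi(s_*)$.

Every row sum is therefore at least $N^{-\gamma-o(1)}$.

*Step 4: the other cases.* Let $\kappa>0$ and $\tau\ge\tau_c$. Carry out the construction with some $\tau'\in(0,\tau_c)$, and multiply the measure by $N^{-(\tau-\tau')/2}$. The first two bounds then hold for $\tau$. By convexity, the maximum in (3.2) for $\tau'$ is at most $\kappa\{1-\Gamma'(0)\}$, with $\Gamma$ computed at $\tau'$. This tends to zero as $\tau'\uparrow\tau_c$. The third bound thus holds for $\tau'$ close enough to $\tau_c$.

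If $\kappa\le0$, apply the result with $\kappa'=\zeta/2$ and tolerance $\zeta/2$. The resulting measure is supported in $[\alpha_0,N]$, and the exponent for $\kappa'$ is at most $\tau/2+\zeta/2$. □

**Lemma 6.** *In the Gaussian design, let $\theta$ and $\theta'$ satisfy M2. The Kullback–Leibler divergence between the laws of the data is at most $CT\sum_j\|W_j-W_j'\|_F^2$.*

*Proof.* The process $(x_t,y_t)$ is a filter of white noise, with transfer function

$$\begin{pmatrix}I_N&0\\ \Psi&\Psi\end{pmatrix}.$$

This matrix and its inverse are bounded on the unit circle. So the covariance matrices $\Sigma,\Sigma'$ of the $T+q+1$ observations have eigenvalues in $[c,C]$. The formula for Gaussian divergence bounds it by $C\|\Sigma-\Sigma'\|_F^2$. Both matrices are block Toeplitz, so Parseval's identity gives

$$\|\Sigma-\Sigma'\|_F^2\le C(T+q+1)\oint\|\Psi-\Psi'\|_F^2.$$

Finally, $\Psi-\Psi'=\Psi(W-W')\Psi'$. □

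### 5.2 Proof of theorems

**Proof of Theorem 1.** Let $\xi_t$ be an $N$-dimensional filter of $e_t$ whose transfer function has norm at most $a$. We claim that

$$\operatorname{var}\Big(T^{-1/2}\sum_t\{D_h(L)\nabla b_t\}^T\xi_t\Big)\le Ca^2. \tag{5.13}$$

Stack the two factors over $t$ as $Pe$ and $Qe$. Then $\|P\|_F^2=T\oint|1-z|^2\|D_h\Phi_b\|_F^2\le CT$ and $\|Q\|\le a$. The entries of $e$ are independent with bounded fourth moments. So $e^TP^TQe$ has variance at most $C\|P^TQ\|_F^2\le CTa^2$, which proves (5.13).

At the truth, $\mathbb E\,m(\theta)=0$ by M4, and (5.13) gives $\mathbb E\|m(\theta)\|^2\le CJ$. Thus $P(\theta\notin\mathcal C)\le C/\ell^2$.

For a matrix $A$, let $Z_j(A)\in\mathbb R^J$ be the centred version of (2.3) with the differenced residual replaced by $A\nabla y_{t-j}$. Define $Z_x$ in the same way using $\nabla x_t$. By (5.13), $\mathbb E\|Z_j(A)\|\le C\sqrt J\|A\|$ and $\mathbb E\|Z_x\|\le C\sqrt J$.

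The map $Z_j$ is linear. Let $E_{ik}$ denote the matrix units. Lemma 1 and the definition of $\mathcal K$ give

$$\sup_{\theta'\in\mathcal K}\|m(\theta')-\mathbb E\,m(\theta')\|\le C\|Z_x\|+C\ell\sum_j\sum_{A\in\mathcal U}\|Z_j(A)\|+\eta_N\sum_{j,i,k}\|Z_j(E_{ik})\|.$$

The right side has expectation at most $\ell^C$. By Markov's inequality for probabilities, it is at most $\ell^{C+1}$ with probability at least $1-1/\ell$. On that event, $\|\mathbb E\,m(\theta')\|$ is bounded by a power of $\ell$ for every $\theta'\in\mathcal C$. The theorem now follows from (3.1). □

**Proof of Theorem 2.** Let $\Delta=W_j'-W_j$. If $\kappa\le0$, Theorem 1 gives

$$N^{-1}\sum_{i,k}|\Delta_{ik}|\le\|\Delta\|_F\le\ell^CT^{-1/2},$$

as required. If $\kappa>0$, the row norms satisfy

$$N^{-1}\sum_i\sigma_i\le N^{-1/2}\|\Delta\|_F\le\ell^C(NT)^{-1/2}=\varepsilon N^{o(1)}.$$

Average the bound of Lemma 4 over $i$, with $\zeta/2$ in place of $\zeta$. This proves the displayed inequality. Finally, $\theta\in\mathcal C(\alpha_0)$ on the event of Theorem 1. Hence $\rho_j\in I_j(\alpha_0)$, $\widehat\alpha\ge\alpha_0$ and $\widehat\theta\in\mathcal C(\alpha_0)$. □

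**Proof of Theorem 3.** In both cases of the theorem, $V_\alpha$ is the scalar-standardized matrix. Take the measure of Lemma 5 with tolerance $\zeta/3$, and multiply it by $N^{-\zeta/3}$. The resulting $\delta$ and $\Delta$ satisfy

$$|\delta|\to0,\qquad T\|\Delta\|_F^2\to0,\qquad N^{-1}1_N^T\Delta1_N\ge2N^{-\gamma-\zeta}.$$

For (i), write $\delta=\delta^+-\delta^-$ with $\delta^\pm$ its positive and negative parts. Let $\theta^\pm$ have $\delta_j=\delta^\pm$, with all other measures and $\phi$ equal to zero. Both parameters belong to $\Theta_+(\alpha_0)$. By Lemma 6 and Pinsker's inequality, their laws are at total variation distance $o(1)$. The events $\{|\widetilde\rho-\rho_j(\theta^\pm)|<N^{-\gamma-\zeta}\}$ are disjoint. So one of them has probability at most $1/2+o(1)$ under its own parameter.

For (ii), let $\theta'$ be obtained from $\theta$ by adding $\delta$ to $\delta_j$. Then $\theta'\in\Theta(\alpha_0)$, and the two laws are again at distance $o(1)$. Under $\theta$, the interval contains both $\rho_j(\theta)$ and $\rho_j(\theta')$ with probability at least $1-2a-o(1)$. □

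**Proof of Theorem 4.** Coverage holds because $\theta\in\mathcal C_+(\alpha_0)$. For $\kappa\le0$, the bound on the length was obtained in the proof of Theorem 2. For $\kappa>0$ we use a nonnegative polynomial that vanishes at the atoms. This device is familiar from moment problems; see de Castro and Gamboa (2012) and Wu and Yang (2020).

Let $\theta'\in\mathcal C_+(\alpha_0)$ and $\Delta=W_j'-W_j$, and fix a row $i$. In (5.4), change variables to $w=e^{-\lambda}\in[0,e^{-\kappa}]$. Then

$$H(u)=\int w^u\,(\nu'-\nu^0)(dw),$$

where $\nu'\ge0$ and $\nu^0$ is supported on points $w_1,\dots,w_{M_0}$. By (5.7), the moments of $\nu'-\nu^0$ of orders $0,\dots,2M_0$ are at most $h_i=C\ell^2\sigma_i+\eta_N$ in absolute value.

The diagonal entry and the units with $u_k\le2M_0$ contribute at most $\ell^C\sigma_i$ to the row sum. The other units contribute $\int f\,d(\nu'-\nu^0)$, where

$$f(w)=\sum_{k:u_k>2M_0}r_{ik}^{-d/2}w^{u_k}.$$

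On $[0,e^{-\kappa}]$, this function and its first $2M_0$ derivatives are bounded by

$$C\ell^{2M_0}\sum_{k:u_k>0}r_{ik}^{-d/2}e^{-\kappa u_k}\le\ell^CN^{(1/2-\kappa)_+}=:Y.$$

Let $P$ be the Hermite interpolant of $f$ with double nodes at $w_1,\dots,w_{M_0}$, and let $Q(w)=\prod_l(w-w_l)^2$. Newton's form shows that the coefficients of $P$ are at most $CY$. The remainder formula gives $|f-P|\le YQ$. Both $f-P$ and $Q$ vanish on the support of $\nu^0$, and $\nu'\ge0$. Therefore

$$\Big|\int f\,d(\nu'-\nu^0)\Big|\le\Big|\int P\,d(\nu'-\nu^0)\Big|+Y\int Q\,d(\nu'-\nu^0)\le CYh_i .$$

Averaging over rows and using Theorem 1,

$$|\rho_j(\theta')-\rho_j(\theta)|\le\ell^CN^{(1/2-\kappa)_+}(NT)^{-1/2}=\ell^CR_{\rm or}.\qquad\square$$
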